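\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cavg}{\mathscr{C}_\mathrm{avg}}
\newcommand{\Cmax}{\mathscr{C}_\mathrm{max}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Can Negligible Cooperation Be Decentralized?\\
The Exact Worst-Case Price of\\ Partially Informed Facilitators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A facilitator that knows both messages of a two-user multiple access channel, and sends the encoders negligibly many bits, makes the average-error capacity region achievable under maximal error. We ask whether partially informed facilitators can do the same for $k$ users. Each facilitator knows a prescribed subset of the messages, all nodes are deterministic, and they interact freely at negligible total rate. We prove that the worst-case ratio, over finite-alphabet channels, between the average- and maximal-error capacity regions is exactly the fractional covering number of the family of subsets. Thus the regions agree for every channel if and only if some facilitator knows every message, and having a facilitator for every set of $d$ users can still cost a factor arbitrarily close to $k/d$. We also find the worst-case ratio between any two such architectures. For almost every channel with at least as many outputs as input tuples, we show that the average-error sum-capacity is achievable under maximal error if and only if it can be attained using only the users known to one node. For the Gaussian channel, in contrast, pairwise facilitators achieve the whole average-error region.
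\end{abstract}

\section{Introduction} \label{sec:intro}

A good code for one sender becomes reliable for every message once its worse half is discarded. Dueck \cite{Dueck78} showed that nothing of the kind works for two senders: the maximal-error capacity region of a multiple access channel (MAC) can be strictly smaller than its average-error region. Noorzad, Effros, and Langberg \cite{NEL} found a remedy. A cooperation facilitator (CF) that knows both messages can steer the encoders away from unreliable codeword pairs, and a negligible output rate is enough to close the gap.

The remedy is cheap at the output of the CF but expensive at its input, since one node has to collect all the data in the network. The authors of \cite{NEL} ask whether this is necessary, and show that on Dueck's channel, input links of sufficiently small capacity do not suffice. With more users there is a much stronger alternative. Consider three users and one CF for each pair. Every message is known to two CFs, any two CFs together know everything, and the CFs may talk to each other. Can they replace a single omniscient node? If not, how much is lost?

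We answer these questions for every number $k$ of users and every arrangement of facilitators. An arrangement is described by the family $\cH$ of sets of users whose messages are known at a common node. One available strategy is for the sets in $\cH$ to take turns, each helped by its own CF. This achieves the average-error region scaled down by the fractional covering number of $\cH$. Our main result, Theorem \ref{thm:main}, says that no better factor holds for all finite-alphabet MACs, whatever interaction is used. The factor is $3/2$ in the example above. The theorem also gives the largest possible gain from replacing any arrangement by any other.

The channels that show tightness are specially built, but the need for an informed node is not special to them. Theorem \ref{thm:generic} treats almost every MAC with at least as many outputs as input tuples. On such a channel, negligible cooperation attains the average-error sum-capacity under maximal error exactly when one node knows the messages of all the users that are active in some optimal input. The Gaussian MAC behaves differently. There, pairwise CFs suffice for any number of users (Proposition \ref{prop:gauss}).

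The difficulty in the converses comes from the overlap between the nodes' views. When the views are disjoint, the message tuples that produce a given conversation form a product set. One can then pass to a code without cooperation, as is done for conferencing in \cite{NEL}, and apply converses such as those of \cite{Dueck78,AhlswedeCai}. When the views overlap, these tuples form a \emph{cylinder intersection}, as in number-on-forehead communication \cite{CFL,BNS}, and a dense cylinder intersection need not contain any large product set. We show by complex analysis that it must nevertheless contain tuples with strong correlations that no single node can see (Lemma \ref{lem:tilt}).

Several earlier papers study a single CF. Constantly many output bits can enlarge a maximal-error region \cite{SingleBit,NLE}, while a negligible rate does not increase the two-user average-error sum-capacity \cite{NLE}. The average-error gain at positive cooperation rates is studied for $k$ users in \cite{kUser}. As in those papers, our nodes are deterministic. This matters, since private randomness closes the gap between the two error criteria \cite{Cai}.

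Our analytic lemma also has predecessors. For two users, statements of its kind follow from the Frankl--R\"odl theorem \cite{FR} or from reverse hypercontractivity \cite{MORSS}. Its proof uses the repeated Cauchy--Schwarz argument of Babai, Nisan, and Szegedy \cite{BNS}. Treating an acceptance probability as a polynomial in the input distribution is familiar from communication complexity; see, e.g., \cite{Sherstov}. Explicit separations of randomized from deterministic number-on-forehead communication appear in \cite{KLM,KL}, and an optimal one for every fixed number of players in \cite{Sep}. A capacity converse needs a different kind of statement, since the channel is fixed and the code designer chooses the codebooks.

Section \ref{sec:model} defines the model, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them.

\section{Model} \label{sec:model}

Let $k\geq2$ and $[k]=\{1,\dots,k\}$. A MAC is a channel $W(y|x)$ from $\cX=\cX_1\times\dots\times\cX_k$ to $\cY$, where $|\cX_i|\geq2$. It is memoryless and has no feedback. Alphabets are finite except in Proposition \ref{prop:gauss}, and logarithms have base 2 unless stated otherwise. For $J\subseteq[k]$, write $x_J=(x_i)_{i\in J}$ and $R(J)=\sum_{i\in J}R_i$, and let $\one_J$ be the indicator vector of $J$.

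The average-error capacity region without cooperation, $\Cavg$, is the compact convex set of $R\in\mathbb{R}^k_{\geq0}$ that satisfy
\begin{equation} \label{eq:avg}
 R(J)\leq I(X_J;Y|X_{J^c},U)\quad\text{for all }J\subseteq[k],
\end{equation}
for some inputs that are independent given a finite random variable $U$ \cite[Ch.~4]{EGK}.

An \emph{access structure} $\cH$ is a family of subsets of $[k]$ that contains all singletons and is closed under taking subsets. For each $E\in\cH$ there is a node that knows the messages $m_E$. The singletons are the encoders and the larger sets are the CFs. Closure under subsets is no restriction, as a node can ignore some of what it knows. Let $\cH_d$ be the family of all sets of size at most $d$. Thus $\cH_k$ has an omniscient CF.

A \emph{code} of length $n$ has a message set $\cM=\cM_1\times\dots\times\cM_k$ and operates in two phases. First the nodes run a deterministic protocol. This is a binary tree in which each internal vertex carries a set $E\in\cH$ and a function of $m_E$ that selects a child. The \emph{transcript} $\tau(m)$ is the leaf that is reached, and the \emph{cost} is the depth of the tree. Thus every node hears every bit, and the number of rounds is unrestricted. In the second phase, encoder $i$ transmits $f_i(m_i,\tau(m))\in\cX_i^n$, and a deterministic decoder estimates $m$ from $Y^n$. The \emph{maximal error} is the largest probability of a wrong estimate over all $m\in\cM$.

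Following \cite{NEL}, we model negligible cooperation by letting the cooperation rate tend to zero. The region $\Cmax(\cH)$ consists of those $R\in\mathbb{R}^k_{\geq0}$ such that, for every $\delta>0$ and all large $n$, some code has cost at most $\delta n$, maximal error at most $\delta$, and $\log|\cM_i|\geq n(R_i-\delta)$ for all $i$. This region is closed and closed under decreasing coordinates. It is convex by time-sharing.

A subset of a $k$-fold product is an \emph{$\cH$-cylinder intersection} if its indicator has the form $\prod_{E\in\cH}\phi_E(z_E)$ with each $\phi_E$ taking values in $\{0,1\}$. The set of message tuples that reach a given leaf is an example. An \emph{$\cH$-mixture} is a convex combination of such indicators.

Mixtures arise as follows. Let $(A_i,Z_i)$, $i\in[k]$, be independent pairs of finite random variables, where each $Z_i$ has full support. If $\cE$ is an $\cH$-cylinder intersection in these pairs, then
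\begin{equation} \label{eq:mixture}
 z\mapsto\Pr(\cE|Z=z)\quad\text{is an $\cH$-mixture.}
\end{equation}
To see this, draw in advance, independently for each $i$ and $z_i$, a value of $A_i$ from its conditional law given $Z_i=z_i$. Once these tables are fixed, $\cE$ is an $\cH$-cylinder intersection in $z$.

\section{Results} \label{sec:results}

\subsection{The Price of Partial Knowledge}

Our benchmark is the omniscient CF. The following is a routine extension to $k$ users of results in \cite{NEL,NLE}.

\begin{prop} \label{prop:full}
For every finite-alphabet MAC and every access structure $\cH$,
\begin{equation*}
 \Cmax(\cH)\subseteq\Cmax(\cH_k)=\Cavg.
\end{equation*}
\end{prop}

The \emph{fractional covering number} of an access structure $\cA$ is
\begin{equation*}
 \rho(\cA)=\min\Big\{\sum_{A\in\cA}\lambda_A:\ \lambda_A\geq0,\
 \sum_{A\ni i}\lambda_A\geq1\text{ for all }i\in[k]\Big\}.
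\end{equation*}
Given access structures $\cG$ and $\cH$, define a third one by
\begin{equation*}
 \cA(\cG,\cH)=\{A\subseteq[k]:\text{ every subset of $A$ that is in $\cG$ is in $\cH$}\}.
\end{equation*}
It consists of the groups of users within which $\cG$ offers nothing beyond $\cH$. Note that $\cA(\cH_k,\cH)=\cH$.

\begin{thm}[Worst-case ratio] \label{thm:main}
Let $\cG$ and $\cH$ be access structures on $[k]$. The smallest $c$ such that
$\Cmax(\cG)\subseteq c\,\Cmax(\cH)$ for every finite-alphabet MAC is $\rho(\cA(\cG,\cH))$. In particular, every such MAC satisfies
\begin{equation*}
 \frac{1}{\rho(\cH)}\,\Cavg\subseteq\Cmax(\cH)\subseteq\Cavg,
\end{equation*}
and $\rho(\cH)$ cannot be replaced by a smaller constant.
\end{thm}

Since $\rho(\cH)=1$ only when $[k]\in\cH$, the two error criteria agree for all channels only when some node knows all the messages. Since $\rho(\cH_d)=k/d$, CFs with views of bounded size can lose a factor linear in $k$. Moreover, $\cA(\cH_{d+1},\cH_d)=\cH_d$ for $d<k$. Hence passing from all $d$-wise CFs to all $(d+1)$-wise CFs can already gain a factor arbitrarily close to $k/d$.

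Tightness follows from a more precise statement. Let $\Pol(\cA)$ be the convex hull of $\{\one_A:A\in\cA\}$.

\begin{thm}[Extremal channels] \label{thm:extremal}
For every access structure $\cG$ and $\epsilon\in(0,1)$, there exist $b$ and a deterministic MAC with $\cX_i=\{0,1\}^b$ such that, for every access structure $\cH$,
\begin{equation*}
 (1-\epsilon)\,b\,\Pol(\cA(\cG,\cH))\subseteq\Cmax(\cH)
 \subseteq(1+\epsilon)\,b\,\Pol(\cA(\cG,\cH)).
\end{equation*}
The inner bound is achieved with zero error and a cost that does not grow with $n$. For some $\delta>0$, the outer bound holds for the rates of all sufficiently long codes with cost at most $\delta n$ and maximal error less than one.
\end{thm}

Taking $\cG=\cH_k$ gives one channel whose average-error sum-capacity is about $kb$ and whose maximal-error sum-capacity under $\cH_d$ is about $db$, for every $d$.

The channel delivers all $k$ inputs unless short hashes of the inputs of some set $I\in\cG$ sum to zero, in which case it erases them. Erasures are rare on average, and a node that knows $m_I$ can keep those due to $I$ rare for every message. For the converse, we show that at most times, each user's symbol either lies in a short list or has an essentially uniform hash. Suppose the users of the second kind include a set $I\in\cG\setminus\cH$. The sum of their hashes is then invisible to every node, and the protocol cannot prevent it from being zero for many message tuples.

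\subsection{Typical Channels}

Let $C=\max I(X;Y)$, where the maximum is over product distributions $p=p_1\times\dots\times p_k$. This is the average-error sum-capacity. Call a maximizer \emph{optimal}, and call user $i$ \emph{active} in $p$ if $p_i$ is not a point mass. Let $C_\mathrm{max}(\cH)$ be the largest sum rate in $\Cmax(\cH)$, and let $pW$ be the output distribution of $p$.

\begin{thm}[Typical channels] \label{thm:generic}
\ \par
(a) Suppose that $W(y|x)>0$ for all $x,y$ and that the rows $W(\cdot|x)$, $x\in\cX$, are linearly independent. If $C_\mathrm{max}(\cH)=C$, then there are an optimal $p$ and real functions $\psi_E$ such that, on the support of $p$,
\begin{equation} \label{eq:additive}
 D\big(W(\cdot|x)\,\|\,pW\big)=\sum_{E\in\cH}\psi_E(x_E).
\end{equation}

(b) Fix alphabets with $|\cY|\geq|\cX|$. For Lebesgue-almost every $W$ and every $\cH$, we have $C_\mathrm{max}(\cH)=C$ if and only if the set of active users of some optimal $p$ belongs to $\cH$.
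\end{thm}

For example, near the noiseless channel $Y=(X_1,\dots,X_k)$ all users are active in every optimal input. So almost every small perturbation of that channel needs an omniscient CF to attain $C$.

The divergence in \eqref{eq:additive} also defines the class of MACs for which \cite{kUser} proves an average-error cooperation gain of infinite slope. There a CF creates helpful dependence between the inputs. Here an unfavorable choice of messages creates harmful dependence, and the CFs can suppress only the part that they see.

\subsection{The Gaussian MAC}

On the Gaussian MAC with Gaussian inputs, the divergence in \eqref{eq:additive} is quadratic in $x$. This suggests that pairs are enough, and indeed they are.

\begin{prop}[Gaussian MAC] \label{prop:gauss}
Let $Y$ be the sum of $k$ real inputs and standard Gaussian noise, and require $\|x_i^n\|^2\leq nP_i$ for every transmitted codeword, where $P_i>0$. Then $\Cmax(\cH_2)$ contains the whole average-error region, that is, every $R\geq0$ with $R(J)\leq\frac12\log(1+P(J))$ for all $J\subseteq[k]$.
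\end{prop}

\subsection{Correlations That No Node Can See}

Both converses rest on one lemma. Give user $i$ a string $s_i\in\{\pm1\}^N$. Attach a label $I_t\subseteq[k]$ to each column $t\in[N]$, and put $\chi_t=\prod_{i\in I_t}s_{it}$. For $\theta=(\theta_I)_{I\notin\cH}$ with entries in $[-1,1]$, let $\mu_\theta$ be the distribution with density
\begin{equation*}
 \prod_{t:\,I_t\notin\cH}(1+\theta_{I_t}\chi_t)
\end{equation*}
with respect to the uniform distribution $\mu_0$. The columns are independent under $\mu_\theta$, and $\E\chi_t=\theta_{I_t}$ when $I_t\notin\cH$.

\begin{lem}[Tilting] \label{lem:tilt}
For every closed interval $\Theta\subset(-1,1)$ of positive length, there is $\beta=\beta(k,\Theta)\geq1$ with the following property. For all $N$, all labels, and every $\cH$-mixture $F$, some $\theta$ with all entries in $\Theta$ satisfies
\begin{equation*}
 \E_{\mu_\theta}F\geq(\E_{\mu_0}F)^\beta.
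\end{equation*}
\end{lem}

The point is that $\beta$ does not depend on $N$. A cylinder intersection of uniform measure $2^{-o(N)}$ therefore keeps measure $2^{-o(N)}$ under some strongly biased $\mu_\theta$. General sets have no such property.

\section{Proofs} \label{sec:proofs}

\subsection{Lemma \ref{lem:tilt} (Tilting)}

We first allow small complex biases.

\begin{lem} \label{lem:complex}
Let $s_1,\dots,s_d$ be independent and uniform on $\{\pm1\}^N$, and let $\chi_t=\prod_{i=1}^ds_{it}$. Let $\phi_1,\dots,\phi_d$ be complex functions of $(s_1,\dots,s_d)$ such that $|\phi_i|\leq1$ and $\phi_i$ does not depend on $s_i$. If $w_t\in\mathbb{C}$ and $|w_t|\leq3^{-d}$ for all $t$, then
\begin{equation*}
 \Big|\E\prod_{i=1}^d\phi_i\prod_{t=1}^N(1+w_t\chi_t)\Big|\leq1.
\end{equation*}
\end{lem}

\begin{proof}
If $d=1$, then $\phi_1$ is constant and the second product has mean one. Let $d\geq2$, put $\chi'_t=\prod_{i<d}s_{it}$, and let $\tilde s_d$ be an independent copy of $s_d$. Since $\phi_d$ does not depend on $s_d$, the Cauchy--Schwarz inequality bounds the square of the left side by
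\begin{equation*}
 \E_{s_d,\tilde s_d}\,\E_{s_1,\dots,s_{d-1}}
 \prod_{i<d}\phi_i(\cdot,s_d)\overline{\phi_i(\cdot,\tilde s_d)}
 \prod_t(1+w_ts_{dt}\chi'_t)(1+\overline{w}_t\tilde s_{dt}\chi'_t).
\end{equation*}
The $t$th factor equals $a_t(1+w'_t\chi'_t)$, where
\begin{equation*}
 a_t=1+|w_t|^2s_{dt}\tilde s_{dt}>0,\qquad
 w'_t=\frac{w_ts_{dt}+\overline{w}_t\tilde s_{dt}}{a_t}.
\end{equation*}
We have $|w'_t|\leq2|w_t|/(1-|w_t|^2)\leq3^{-(d-1)}$. By induction, the inner expectation has modulus at most $\prod_ta_t$. This product has mean one.
\end{proof}

We now prove Lemma \ref{lem:tilt}. We may assume $0\notin\Theta$. Choose $r<1$ with $\Theta\subseteq[-r,r]$, and let $\Omega$ be the set of complex numbers at distance less than $(1-r)3^{-k}$ from $[-r,r]$.

Fix $I\notin\cH$, and give the other entries of $\theta$ arbitrary values in $[-1,1]$. Then $\varphi(\theta_I)=\E_{\mu_\theta}F$ is a polynomial in $\theta_I$. We claim that
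\begin{equation} \label{eq:bounded}
 |\varphi|\leq1\quad\text{on }\Omega.
\end{equation}
By convexity we may take $F=\prod_{E\in\cH}\phi_E$. Write $\theta_I=u+w$ with $u\in[-r,r]$ and $|w|<(1-r)3^{-k}$. For each column labeled $I$,
\begin{equation*}
 1+\theta_I\chi_t=r\Big(1+\frac ur\chi_t\Big)+(1-r)\Big(1+\frac{w}{1-r}\chi_t\Big).
\end{equation*}
Expanding the product expresses $\varphi$ as a convex combination of terms in which each of these columns carries one of the two brackets. The first bracket is a probability density. In each term, condition on the columns that carry it, on the columns with other labels, and on all signs of users outside $I$. Every $E\in\cH$ omits an element of $I$, so the factors of $F$ can be grouped into functions $\phi_i$, $i\in I$, with $\phi_i$ independent of $s_i$. Lemma \ref{lem:complex} with $d=|I|$ bounds what remains by one. This proves \eqref{eq:bounded}.

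The set $\Omega\setminus\Theta$ is a bounded connected domain that contains $0$. Let $\omega\in(0,1)$ be the harmonic measure of the slit $\Theta$ at $0$. It depends only on $k$ and $\Theta$. The two-constants theorem \cite[Sec.~4.3]{Ransford} states that a function holomorphic in this domain, continuous on its closure, bounded by one, and bounded by $a\leq1$ on $\Theta$, has modulus at most $a^\omega$ at $0$. Since $\varphi\geq0$ on $[-1,1]$, we obtain
\begin{equation*}
 \max_{\theta_I\in\Theta}\varphi(\theta_I)\geq\varphi(0)^{1/\omega}.
\end{equation*}
Start from $\theta=0$ and move the entries into $\Theta$ one at a time. This proves the lemma with $\beta=\omega^{-2^k}$. \qed

\subsection{Proposition \ref{prop:full} (The omniscient facilitator)} \label{subsec:full}

The inclusion $\Cmax(\cH)\subseteq\Cmax(\cH_k)$ is immediate.

To show $\Cavg\subseteq\Cmax(\cH_k)$, we use a covering argument in the spirit of \cite{Willems,NEL}. Take a code without cooperation that has average error at most $\epsilon$. At least half of its message tuples have error at most $2\epsilon$. Call these good, and regard each $\cM_i$ as a cyclic group. By random choice and the union bound, there are $\lfloor\log|\cM|\rfloor+1$ shifts such that every $m$ is moved to a good tuple by one of them. The CF announces such a shift using $O(\log n)$ bits, and the encoders send the shifted messages. Unless $\Cavg=\{0\}$, two input tuples have different output distributions. The encoders use these tuples to repeat each announced bit $\lceil\sqrt n\rceil$ times, so that the decoder can undo the shift with probability tending to one.

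For the reverse inclusion we use Dueck's wringing argument \cite{Dueck81}, as in \cite{NLE}. Consider a code with cost at most $\delta n$ and maximal error at most $\delta<1$, so that $|\cM|\leq|\cY|^n$. Let $M$ be uniform on $\cM$, and let $X_t$ be the input tuple at time $t$. For a $k$-tuple $A$ of random variables, put
\begin{equation*}
 \Delta(A|U)=\sum_iH(A_i|U)-H(A|U)\geq0.
\end{equation*}
Then $\Delta(M|\tau)\leq H(\tau)\leq\delta n$. If $U$ includes $\tau$, then $X_{it}$ is a function of $(M_i,U)$, and the chain rule gives
\begin{equation*}
 \Delta(M|U)\geq\Delta(X_t|U)+\Delta(M|U,X_t).
\end{equation*}
Start with $U=\tau$, and append $X_t$ to $U$ whenever $\Delta(X_t|U)>\sqrt\delta$. This stops after at most $\sqrt\delta\,n$ steps. The resulting $U$ takes values in a set $\mathcal U$, and
\begin{equation} \label{eq:wring}
 \Delta(X_t|U)\leq\sqrt\delta\ \text{ for all }t,\qquad
 \log|\mathcal U|\leq n\big(\delta+\sqrt\delta\log|\cX|\big).
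\end{equation}
By Fano's inequality, for every $J\subseteq[k]$,
\begin{equation*}
 \sum_{i\in J}\log|\cM_i|\leq\sum_tI(X_{J,t};Y_t|X_{J^c,t},U)+\log|\mathcal U|+1+\delta n\log|\cY|.
\end{equation*}
Replace each conditional law of $X_t$ given $U$ by the product of its marginals. By \eqref{eq:wring}, Pinsker's inequality, and uniform continuity, each mutual information changes by an amount that vanishes with $\delta$. With $(t,U)$ as the time-sharing variable, the rates satisfy \eqref{eq:avg} up to a term that vanishes with $\delta$. Since $\Cavg$ is closed, the inclusion follows. \qed

\subsection{Theorem \ref{thm:main} (Worst-case ratio)}

Put $\cA=\cA(\cG,\cH)$. Take a code for $\cG$ and a set $A\in\cA$, and fix the messages of the users outside $A$. A node $E\in\cG$ now needs only $m_{E\cap A}$, and $E\cap A\in\cH$. Hence
\begin{equation} \label{eq:restrict}
 R\in\Cmax(\cG),\ A\in\cA\quad\Longrightarrow\quad R^A\in\Cmax(\cH),
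\end{equation}
where $R^A$ agrees with $R$ on $A$ and is zero elsewhere. Let $(\lambda_A)$ be an optimal fractional cover. Time-sharing with weights $\lambda_A/\rho(\cA)$ gives a vector that dominates $R/\rho(\cA)$. Thus $c=\rho(\cA)$ is valid.

Conversely, suppose $c$ is valid, and consider the channel of Theorem \ref{thm:extremal}, whose proof below uses only \eqref{eq:restrict} from this subsection. Since $\cA(\cG,\cG)=\cH_k$,
\begin{equation*}
 (1-\epsilon)b\,\one_{[k]}\in\Cmax(\cG)\subseteq c(1+\epsilon)b\,\Pol(\cA).
\end{equation*}
This gives a fractional cover of total weight $c(1+\epsilon)/(1-\epsilon)$. Letting $\epsilon\to0$ yields $c\geq\rho(\cA)$. The last assertion of the theorem is the case $\cG=\cH_k$, by Proposition \ref{prop:full}. \qed

\subsection{Theorem \ref{thm:extremal} (Extremal channels)}

\emph{The channel.} Let $\cI=\{I\in\cG:|I|\geq2\}$. If $\cI$ is empty, the noiseless channel works, so assume that it is not. Fix a small $\eta>0$. For large $b$, set
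\begin{equation*}
 D=\lceil2b/\eta\rceil,\quad r=\lceil\log(2^{k+2}D^k/\eta)\rceil,\quad
 \ell=r|\cI|,\quad L=\lceil3\cdot2^\ell/\eta\rceil.
\end{equation*}
Both $\ell$ and $\log L$ are $O(\log b)$. We use hash functions $h_1,\dots,h_D:\{0,1\}^b\to\{0,1\}^\ell$. Each output is split into $r$-bit blocks $h_j^I$, one for each $I\in\cI$. Say that $I\in\cI$ \emph{fires} on $x\in\cX$ if
\begin{equation*}
 \bigoplus_{i\in I}h^I_{j_i}(x_i)=0\quad\text{for some }(j_i)_{i\in I}\in[D]^I.
\end{equation*}
The channel outputs an erasure if some $I\in\cI$ fires, and outputs $x$ otherwise. We choose the hash functions to have two properties.
\begin{itemize}
\item[(i)] At most a fraction $\eta$ of the tuples $x$ are erased.
\item[(ii)] Every set of $L$ points in $\{0,1\}^b$ has an image of size at least $(1-\eta)2^\ell$ under some $h_j$.
\end{itemize}
Choose them independently and uniformly at random. If the $x_i$ are distinct, each sum above is uniform. So the expected fraction of erased tuples is at most $k^22^{-b}+2^kD^k2^{-r}\leq\eta/2$, and (i) fails with probability at most $1/2$. A given set of $L$ points has too small an image under a given $h_j$ with probability at most $2^{2^\ell}(1-\eta)^L\leq2^{-\eta L}$. So (ii) fails with probability at most $2^{bL}2^{-\eta LD}<1/2$. Suitable functions therefore exist.

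\emph{Inner bound.} We first build a code for $\cG$. By greedy selection, each user has a codebook in $(\{0,1\}^b)^n$ with Hamming distance greater than $2^{k+1}\eta n$ and rate at least $b(1-2^{k+1}\eta)-1$.

Add a uniformly random element of $\cX^n$, bitwise, to a fixed tuple of codewords. By (i) and Hoeffding's inequality, more than $2\eta n$ erasures occur with probability at most $e^{-2\eta^2n}$. There are at most $2^{kbn}$ tuples. Hence there are $K=\lceil kb/\eta^2\rceil$ shifts such that every tuple has at most $2\eta n$ erasures under one of them.

For each shift, each node $I\in\cI$ announces whether $I$ would fire at most $2\eta n$ times. This costs at most $2^kK$ bits, and some shift is approved by all. The encoders use the first such shift, which causes at most $2^{k+1}\eta n$ erasures. They send its index in $\lceil\log K\rceil$ further channel uses, by means of two unerased tuples. Decoding is then free of error. For small $\eta$ and large $b$, this achieves $(1-\epsilon)b\,\one_{[k]}$ under $\cG$. The inner bound for $\cH$ follows from \eqref{eq:restrict} and time-sharing, both of which preserve zero error and bounded cost.

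\emph{Extracting uniform strings from a code.} The codebooks in the outer bound are arbitrary. The next lemma attaches uniform strings to them.

\begin{lem} \label{lem:couple}
For every distribution $p$ on $\{0,1\}^b$, there are a list of at most $L$ points and a random triple $(X,Z,\sigma)$ with the following properties. We have $X\sim p$, $Z$ is uniform on $\{0,1\}^\ell$, and $\sigma\in\{\mathsf{list},\mathsf{hash},\mathsf{fail}\}$. If $\sigma=\mathsf{list}$, then $X$ is in the list. If $\sigma=\mathsf{hash}$, then $Z=h_j(X)$ for some $j$. Finally, $\Pr(\sigma=\mathsf{fail})\leq\eta$.
\end{lem}

\begin{proof}
Suppose the support of $p$ has at least $L$ points. By (ii), it contains a set $B$ of size at least $(1-\eta)2^\ell$ on which some $h_j$ is injective. Subtract from $p$ the largest multiple of the uniform distribution on $B$ that leaves a nonnegative measure. This shrinks the support. By repeating, we write $p$ as a mixture of uniform distributions on such sets $B$ and a remainder supported on fewer than $L$ points. These points form the list.

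Draw a component of the mixture and, independently, a uniform $Z$. If the component is the remainder, draw $X$ from it and set $\sigma=\mathsf{list}$. Otherwise, let $B$ and $h_j$ belong to the component. If $Z\in h_j(B)$, let $X$ be its preimage in $B$ and set $\sigma=\mathsf{hash}$. If not, draw $X$ uniformly from $B$ and set $\sigma=\mathsf{fail}$. Given such a component, $X$ is uniform on $B$ and failure has probability at most $\eta$.
\end{proof}

\emph{Outer bound.} Put $\cA=\cA(\cG,\cH)$. Let $\beta$ be the constant of Lemma \ref{lem:tilt} for $\Theta=[1-\eta/\ell,\,1-\eta/(2\ell)]$, and let $\delta=\eta^2/(4\beta)$. Consider a code for $\cH$ with large $n$, cost at most $\delta n$, and maximal error less than one. The channel is deterministic, so distinct message tuples give distinct outputs.

Some transcript $\tau$ is reached by a set $S\subseteq\cM$ of density at least $2^{-\delta n}$. Keep this $\tau$ fixed. Let $M$ be uniform on all of $\cM$, and put $X_i^n=f_i(M_i,\tau)$.

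For each user $i$, generate $(Z_{it},\sigma_{it})$ for $t=1,\dots,n$ as follows. Apply Lemma \ref{lem:couple} to the conditional law of $X_{it}$ given $(Z_i^{t-1},\sigma_i^{t-1})$. Using fresh randomness, draw $(Z_{it},\sigma_{it})$ from the resulting conditional law of $(Z,\sigma)$ given $X=X_{it}$. Then $Z_i^n$ is uniform, and the list at time $t$ is determined by $(Z_i^{t-1},\sigma_i^{t-1})$. The triples $(M_i,Z_i^n,\sigma_i^n)$ are independent across users.

Let $\cE$ be the event that $M\in S$ and no user fails more than $2\eta n$ times. By the Azuma--Hoeffding inequality,
\begin{equation*}
 \Pr(\cE)\geq2^{-\delta n}-ke^{-2\eta^2n}\geq2^{-2\delta n}.
\end{equation*}
By \eqref{eq:mixture}, $F(z)=\Pr(\cE|Z=z)$ is an $\cH$-mixture. Identify the bits $0,1$ with the signs $+1,-1$, and label each of the $n\ell$ columns by the set $I$ whose block contains it. Lemma \ref{lem:tilt} gives $\theta$ with entries in $\Theta$ such that
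$\E_{\mu_\theta}F\geq2^{-\eta^2n/2}$.

Call time $t$ \emph{aligned} in $z$ if $\bigoplus_{i\in I}z_{it}^I=0$ for every $I\in\cG\setminus\cH$. Under $\mu_\theta$, the times are independent, and each is unaligned with probability at most $\eta/2$. So more than $\eta n$ times are unaligned with probability at most $e^{-\eta^2n/2}$. Hence there is a $z$ with at most $\eta n$ unaligned times such that
\begin{equation*}
 F(z)\geq2^{-\eta^2n/2}-e^{-\eta^2n/2}\geq2^{-n}.
\end{equation*}
This $z$ has probability $2^{-k\ell n}$, and the array $\sigma$ has at most $4^{kn}$ values. Fix a value of $\sigma$ whose joint probability with $\cE$ and $Z=z$ is at least $2^{-n(k\ell+2k+1)}$. Let $S'\subseteq S$ be the set of tuples that have positive probability on this joint event. Since $M$ is uniform,
\begin{equation} \label{eq:dense}
 |S'|\geq2^{-n(k\ell+2k+1)}|\cM|.
\end{equation}
All the lists are now fixed, as are the sets $A_t=\{i:\sigma_{it}=\mathsf{hash}\}$.

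Call $t$ \emph{regular} if it is aligned and no user fails at $t$. At most $(2k+1)\eta n$ times are irregular. If $t$ is regular and $A_t\notin\cA$, then $A_t$ contains some $I\in\cG\setminus\cH$. This $I$ fires at time $t$ for every $m\in S'$. Define
\begin{equation*}
 v=\frac1n\sum_{t\text{ regular},\ A_t\in\cA}\one_{A_t}\ \in\Pol(\cA).
\end{equation*}

Fix a user $i$. By \eqref{eq:dense}, we can fix the other messages so that at least $2^{-n(k\ell+2k+1)}|\cM_i|$ values of $m_i$ complete them to a tuple in $S'$. These tuples have the same transcript, so only the codeword of user $i$ varies among them. The output at any time takes at most $2^b$ values. At a regular time, it takes one value if $A_t\notin\cA$, and at most $L$ values if $i\notin A_t$. The output strings are distinct, so for large $b$,
\begin{equation*}
 \frac1n\log|\cM_i|\leq bv_i+(2k+1)\eta b+\log L+k\ell+2k+1
 \leq bv_i+(2k+2)\eta b.
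\end{equation*}
The polytope $\Pol(\cA)$ contains $\one_{[k]}/k$ and is closed under decreasing coordinates. The rate vector therefore lies in $(1+k(2k+2)\eta)\,b\,\Pol(\cA)$. Taking $\eta$ small completes the proof. \qed

\subsection{Theorem \ref{thm:generic} (Typical channels)}

In this subsection logarithms are natural. Given a product distribution $p$ and a function $\psi$ on $\cX$, the Hoeffding components of $\psi$ are
\begin{equation} \label{eq:hoeffding}
 \psi^{I}(x)=\sum_{c\in\cX}\psi(c)\prod_{i\notin I}p_i(c_i)
 \prod_{i\in I}\big(\one\{x_i=c_i\}-p_i(c_i)\big),\qquad I\subseteq[k].
\end{equation}
They sum to $\psi$, and $\psi^I$ depends only on $x_I$. Also $\psi^\emptyset=\E_p\psi$, and the other components have mean zero under $p$.

\emph{Part (a).} For optimal $p$, put
\begin{equation*}
 g_p(x)=D(W(\cdot|x)\|pW)-C,\qquad u_p=\sum_{I\notin\cH}g_p^I.
\end{equation*}
Then $\E_pg_p=0$. Since $W>0$, these functions are uniformly bounded and continuous in $p$. Suppose that \eqref{eq:additive} fails for every optimal $p$. Then $\E_pu_p^2>0$ for each of them, and by compactness $\E_pu_p^2\geq v$ for some constant $v>0$.

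Suppose also that $C_\mathrm{max}(\cH)=C$. Then there are codes with cost $o(n)$, maximal error $o(1)$, and $\log|\cM|\geq nC-o(n)$. We derive a contradiction.

\emph{Step 1: The output is nearly a product.} Take $U$ as in \eqref{eq:wring}. By Markov's inequality, some value $u$ has probability at least $e^{-o(n)}$ and satisfies $\sum_t\Delta(X_t|U=u)=o(n)$. The set $S=\{U=u\}\subseteq\cM$ is an $\cH$-cylinder intersection on which the transcript has a fixed value $\tau$. From now on, the codeword of any $m_i$ means $f_i(m_i,\tau)$. Let $P$ be the law under which $M$ is uniform on $S$, and let $P_0$ be the law under which $M$ is uniform on $\cM$.

Under $P$, Fano's inequality gives
\begin{equation*}
 nC-o(n)\leq I(X^n;Y^n)\leq\sum_tI(X_t;Y_t).
\end{equation*}
On average over $t$, the laws $P_{X_t}$ are within $o(1)$ of product distributions, whose mutual information is at most $C$. By compactness, there are optimal inputs $p_t$ with $\sum_t\|P_{X_t}-p_t\|_1=o(n)$. Write $g_t=g_{p_t}$ and $u_t=u_{p_t}$, and put
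\begin{equation*}
 q=\prod_t(p_tW),\qquad\Gamma(m)=\sum_tg_t(x_t(m)).
\end{equation*}
Then $\E_P\Gamma=o(n)$. As for good single-user codes \cite{SV}, it follows that
\begin{equation} \label{eq:output}
 D(P_{Y^n}\|q)=nC+\E_P\Gamma-I(X^n;Y^n)=o(n).
\end{equation}

\emph{Step 2: Few tuples have harmful dependence.} When $m\in S$ is sent, the log-likelihood ratio of the output against $q$ has mean $nC+\Gamma(m)$ and variance $O(n)$. By Chebyshev's inequality and the maximal-error condition, the decoding set of $m$ has $q$-measure at least $e^{-nC-\Gamma(m)-O(\sqrt n)}$. Decoding sets are disjoint, so $\E_{P_0}[\one_Se^{-\Gamma}]\leq e^{o(n)}$. By Jensen's inequality, the same bound holds with $\lambda\Gamma$ in place of $\Gamma$, for $0<\lambda\leq1$.

Fix a small $\epsilon>0$. We have $\Gamma=\sum_tu_t(x_t)+\sum_{E\in\cH}\Gamma_E$, where $\Gamma_E=\sum_tg_t^E(x_t)$. Each $\Gamma_E$ depends only on $m_E$, is $O(n)$, and has mean $o(n)$ under $P$. So the probability under $P$ that $\sum_E\Gamma_E\leq\epsilon^2n/2$ is bounded away from zero. Divide the range of each $\Gamma_E$ into intervals of length $\epsilon^2n/2^{k+1}$. This divides $S$ into a bounded number of $\cH$-cylinder intersections. One of them, $S_1$, has $P(S_1)$ bounded away from zero and satisfies $\sum_E\Gamma_E\leq\epsilon^2n$ throughout. Therefore, for $0<\lambda\leq1$,
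\begin{equation} \label{eq:few}
 \E_{P_0}\Big[\one_{S_1}e^{-\lambda\sum_tu_t(X_t)}\Big]\leq e^{\lambda\epsilon^2n+o(n)}.
\end{equation}

\emph{Step 3: Attaching signs.} Let $\kappa\in(0,1/2)$ be a small constant depending only on $W$. A \emph{probe} at time $t$ consists of a nonempty set $I$ and functions $a_i:\cX_i\to[-\kappa,\kappa]$, $i\in[k]$, each with mean zero under $p_t$. Its \emph{value} at $x$ is $\prod_{i\in I}a_i(x_i)$.

For some $\alpha\in(0,1]$ independent of $t$, $n$, and $\epsilon$, we can draw two random probes at each time $t$:
\begin{itemize}
\item $(I_t,(a_{it})_i)$, with $I_t\notin\cH$ and expected value $\alpha u_t(x)$ at every $x$;
\item $(I'_t,(a'_{it})_i)$, with expected value $\alpha(u_t(x)^2-\E_{p_t}u_t^2)$ at every $x$.
\end{itemize}
Indeed, \eqref{eq:hoeffding} writes each of $u_t$ and $u_t^2-\E_{p_t}u_t^2$ as a sum of at most $2^k|\cX|$ bounded multiples of probe values. Pick one term uniformly, and absorb its coefficient, multiplied by $\alpha$ and by the number of terms, into one of the functions. Draw all probes independently of one another and of $M$. Until Step 5 we hold them fixed, and all estimates are uniform in their values.

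Given the messages, draw signs $(s_{it},s'_{it})$ independently for all $i$ and $t$, with probabilities
\begin{equation*}
 \tfrac14\big(1+a_{it}(x_{it})s_{it}+a'_{it}(x_{it})s'_{it}\big).
\end{equation*}
Let $Z_i$ be the $2n$ signs of user $i$, and extend both $P$ and $P_0$ to $(M,Z)$ in this way. Given the messages, the means of $\chi_t=\prod_{i\in I_t}s_{it}$ and $\chi'_t=\prod_{i\in I'_t}s'_{it}$ are the two probe values.

Let $V_t$ be the channel from $x_t$ to the $2k$ signs at time $t$, and let $V_0$ be the channel with uniform output. Let $W^+$ be a right inverse of the matrix $W$, which exists by linear independence. The matrix $W^+(V_t-V_0)$ has zero row sums and entries of size $O(\kappa)$. For small $\kappa$, adding $4^{-k}$ to each entry gives a stochastic matrix $B_t$, and $WB_t=V_t$. Also, $p_tV_t$ is uniform. By \eqref{eq:output} and data processing,
\begin{equation} \label{eq:signs}
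 D(P_Z\|\mu_0)=o(n).
\end{equation}

\emph{Step 4: Tilting.} Define $Q(m,z)=\prod_i4^{-n}P(m_i|z_i)$. Under $Q$, the users are independent and $Z$ is exactly uniform. By the density of $S$ and \eqref{eq:signs},
\begin{equation*}
 D(P\|Q)=D\Big(P_M\Big\|\prod_iP_{M_i}\Big)+\sum_iD(P_{Z_i}\|Q_{Z_i})=o(n).
\end{equation*}
Let $\cE$ be the set of $(m,z)$ such that $m\in S_1$ and $P(z_i)\geq4^{-n}/n$ for all $i$. Then $P(\cE)\geq P(S_1)-k/n$ is bounded away from zero, so data processing gives $Q(\cE)\geq e^{-o(n)}$. Since $P(m_i)\leq e^{o(n)}/|\cM_i|$, Bayes' rule shows that
\begin{equation} \label{eq:compare}
 Q(m,z)\leq e^{o(n)}P_0(m,z)\quad\text{on }\cE.
\end{equation}

By \eqref{eq:mixture}, $F(z)=Q(\cE|z)$ is an $\cH$-mixture. Give the column $(s_{it})_i$ the label $I_t$ and the column $(s'_{it})_i$ the label $\emptyset$. Lemma \ref{lem:tilt} with $\Theta=[-\epsilon-\epsilon^3,-\epsilon]$ gives $\theta$ with $\E_{\mu_\theta}F\geq e^{-o(n)}$.

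Let $\cB$ be the event $\sum_t\chi'_t\geq-\alpha vn/4$, and put $c_0=\alpha^2v^2/32$. The $\chi'_t$ are independent uniform signs under $\mu_\theta$, so $\mu_\theta(\cB^c)\leq e^{-c_0n}$. Hence $\E_{\mu_\theta}[F\one_\cB]\geq e^{-o(n)}$. Now use \eqref{eq:compare} and the inequality $1+\theta_{I_t}\chi_t\leq(1+2\epsilon^3)(1-\epsilon\chi_t)$ to obtain
\begin{equation} \label{eq:lower}
 \E_{P_0}\Big[\one_{S_1}\one_\cB\prod_t(1-\epsilon\chi_t)\Big]\geq e^{-2\epsilon^3n-o(n)}.
\end{equation}

\emph{Step 5: The contradiction.} Average \eqref{eq:lower} over the probes. Given $m$, the pairs $(\chi_t,\chi'_t)$ are then independent over $t$, with means $\alpha u_t(x_t)$ and $\alpha(u_t(x_t)^2-\E_{p_t}u_t^2)$. We bound the left side by splitting into two cases.

If $\sum_tu_t(x_t)^2<vn/2$, then $\sum_t\chi'_t$ has mean at most $-\alpha vn/2$. By Hoeffding's inequality, $\cB$ has conditional probability at most $e^{-c_0n}$. Such $m$ contribute at most $e^{-(c_0-\epsilon)n}$.

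For the other $m$, drop $\one_\cB$ and use $1-y\leq e^{-y-y^2/4}$ for $|y|\leq1/2$. The conditional expectation of the product is
\begin{equation*}
 \prod_t(1-\epsilon\alpha u_t(x_t))\leq
 \exp\Big(-\epsilon\alpha\sum_tu_t(x_t)-\frac{\epsilon^2\alpha^2vn}{8}\Big).
\end{equation*}
By \eqref{eq:few} with $\lambda=\epsilon\alpha$, such $m$ contribute at most $\exp(-n(\epsilon^2\alpha^2v/8-\epsilon^3)+o(n))$.

The constants $\alpha$, $v$, and $c_0$ do not depend on $\epsilon$. For small $\epsilon$, both contributions are exponentially smaller than the right side of \eqref{eq:lower}. This proves (a).

\emph{Part (b).} Suppose that the active set $A$ of an optimal input is in $\cH$. Then $\Cavg$ contains a vector with sum $C$ that is supported on $A$. By Proposition \ref{prop:full} and \eqref{eq:restrict}, this vector is in $\Cmax(\cH)$.

For the other direction, let $\mathcal W$ be the set of channels that satisfy the hypotheses of (a) and the following condition: for all distinct $x,x',x''$, the functions
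\begin{equation} \label{eq:three}
 1,\qquad\log\frac{W(\cdot|x')}{W(\cdot|x)},\qquad\log\frac{W(\cdot|x'')}{W(\cdot|x)}
\end{equation}
on $\cY$ are linearly independent. Since $|\cY|\geq|\cX|\geq4$, each independence condition fails only on a proper analytic subset. So $\mathcal W$ is open and has full measure.

Fix a product set $\Sigma=\prod_i\Sigma_i\subseteq\cX$ for which $A=\{i:|\Sigma_i|\geq2\}$ is not in $\cH$. In particular, $|A|\geq2$. The product distributions with support $\Sigma$ form a manifold of dimension $d=\sum_i(|\Sigma_i|-1)$. For such a $p$, let $G\in\mathbb{R}^\Sigma$ be given by $G(x)=D(W(\cdot|x)\|pW)$.

We claim that for fixed $p$, the derivative of $W\mapsto G$ is onto at every $W\in\mathcal W$. Consider perturbations $\dot W$ of the rows in $\Sigma$ that have zero row sums and satisfy $p\dot W=0$. They give
\begin{equation*}
 \dot G(x)=\sum_y\dot W(y|x)\,l_x(y),\qquad l_x=\log\frac{W(\cdot|x)}{pW}.
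\end{equation*}
If a nonzero $c\in\mathbb{R}^\Sigma$ were orthogonal to all these $\dot G$, then
$c(x)l_x(y)=a(x)+p(x)b(y)$ for some functions $a$ and $b$. No $l_x$ is constant, because the rows are linearly independent. Hence $b$ is not constant, and so every $c(x)$ is nonzero. All $l_x$ with $x\in\Sigma$ then lie in the span of $1$ and $b$. This contradicts \eqref{eq:three} and proves the claim.

If $p$ is optimal, then stationarity says that $\E_p[G|X_i=x_i]$ is constant on $\Sigma_i$ for each $i$. These are $d$ linear equations in $G$. Suppose that \eqref{eq:additive} also holds. Every $E\in\cH$ omits an element of $A$, so the alternating sum of $G$ vanishes over a fixed box in $\Sigma$ with two points in each coordinate of $A$. This is one more linear equation. The first $d$ equations constrain the singleton Hoeffding components, and the last constrains the component $G^A$. So all $d+1$ are independent.

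By the claim, the pairs $(W,p)$ that solve these equations form a manifold of dimension $\dim\mathcal W-1$. Its projection to $\mathcal W$ has measure zero. There are finitely many choices of $\Sigma$ and $\cH$. Thus, for almost every $W$, an optimal input that satisfies \eqref{eq:additive} has its active set in $\cH$. Part (a) completes the proof. \qed

\subsection{Proposition \ref{prop:gauss} (Gaussian MAC)}

Since $\Cmax(\cH_2)$ is closed, we may assume that there are $0<P'_i<P_i$ and an arbitrarily small $\eta>0$ such that
\begin{equation*}
 R(J)+2\eta\leq\tfrac12\log(1+P'(J))\quad\text{for all nonempty }J.
\end{equation*}
Let $|\cM_i|=\lfloor2^{nR_i}\rfloor$. Draw $K$ independent codebooks, in each of which the symbols of user $i$ are i.i.d.\ $\mathcal N(0,P'_i)$. We omit the superscript $n$ on words.

\emph{Lists.} For nonempty $J$, let
\begin{equation*}
 \Lambda_J(x,y)=\frac{W^n(y|x)}{\E\,W^n(y|\tilde X_J,x_{J^c})},
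\end{equation*}
where $\tilde X_J$ consists of fresh random codewords. In a given codebook, the \emph{list} of $y$ contains the message tuples whose codewords satisfy $\Lambda_J>2^{n(R(J)+\eta)}$ for every nonempty $J$. For fixed $y$ and $x_{J^c}$, Markov's inequality shows that fresh codewords pass the test for $J$ with probability at most $2^{-n(R(J)+\eta)}$.

Suppose that $m$ is sent with this codebook and the list has more than $L=k!(D+k)^k$ members. By the sunflower lemma \cite{ER}, any family of more than $L$ sets of size $k$ contains $D+k$ sets whose pairwise intersections all coincide. Hence some $D+k$ tuples in the list agree outside a nonempty set $J$ and differ pairwise in every coordinate of $J$. At least $D$ of them also differ from $m$ in every coordinate of $J$. Their codewords in $J$ are independent of one another, of the output, and of the codewords outside $J$. By the union bound, such a long list has probability at most $2^k2^{n(R([k])-D\eta)}$. For a large constant $D$, this tends to zero even after summing over all $m$ and a constant number of codebooks.

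\emph{Cooperation.} Fix a small $\gamma\in(0,\min_i(P_i-P'_i))$. Call a codebook \emph{suitable} for $m$ if the codewords of $m$ satisfy
\begin{equation*}
 \big|\|x_i\|^2-nP'_i\big|\leq\gamma n,\qquad|\langle x_i,x_j\rangle|\leq\gamma n\quad(i\neq j).
\end{equation*}
A random codebook is unsuitable for $m$ with exponentially small probability. For a large constant $K$, we can therefore fix the codebooks so that every $m$ has a suitable one, and so that the probability of a list longer than $L$ is $o(1)$ uniformly over $m$ and over the codebook used.

Each condition involves at most two users. The nodes of $\cH_2$ can thus identify the first suitable codebook with $O(k^2K)$ bits. The encoders use it, and encoder 1 conveys its index by repetition in $O(\sqrt n)$ further channel uses.

Let $\xi$ be the noise vector. For the transmitted codewords,
\begin{equation*}
 \log\Lambda_J=\frac n2\log(1+P'(J))+\frac{\log e}{2}
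 \Big(\frac{\|\xi+\sum_{i\in J}x_i\|^2}{1+P'(J)}-\|\xi\|^2\Big).
\end{equation*}
Suitability gives $\|\sum_{i\in J}x_i\|^2\geq n(P'(J)-k^2\gamma)$. For small $\gamma$, Chebyshev's inequality shows that $m$ is in the list with probability $1-o(1)$, uniformly in $m$.

\emph{Resolving the list.} Give each user a private slot of $\lceil\eta n\rceil$ further channel uses. By a volume argument, as in deterministic identification \cite{SPBD}, the power constraint in this slot allows $|\cM_i|$ words at mutual distance at least $c\sqrt n$, for some constant $c>0$. User $i$ sends the word indexed by $m_i$. The decoder picks the list member whose words are jointly closest to the outputs of these slots. If the list contains $m$ and has at most $L$ members, the error probability is at most $Le^{-c^2n/8}$. This achieves $R/(1+k\eta)$ under maximal error, and we let $\eta\to0$. \qed

\section{Conclusion}

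The reliability benefit of negligible cooperation depends on what individual nodes know. In the worst case over finite-alphabet MACs, partially informed deterministic facilitators gain nothing over taking turns, and the loss is the fractional covering number of their views. On almost every MAC with at least as many outputs as input tuples, the average-error sum-capacity is reached only when one node knows the messages of all the users active in some optimal input. On the Gaussian MAC, pairwise facilitators are enough.

We have not determined $\Cmax(\cH)$ for a general channel, and we do not know whether Theorem \ref{thm:generic}(b) extends to small output alphabets. It would also be interesting to know how fast the loss in Theorem \ref{thm:extremal} disappears as the cooperation rate grows.

\end{document}
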